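# A CONVERSE GLIVENKO-CANTELLI THEOREM FOR PREDICTIVE MEASURES ON INTERSECTION-CLOSED CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n$, $a_n$ and $\mu$ be the empirical, predictive and directing measures of an exchangeable sequence, and let $\|\cdot\|$ be the sup-norm over a countably determined class $\mathcal D$ of sets. The standard criteria for $\|\mu_n-a_n\|\to0$ rest on a uniform law of large numbers for $\|\mu_n-\mu\|$. We ask whether a well chosen prior can dispense with such a law, or improve on its rate. For some classes it can. If $\mathcal D$ is closed under finite intersections, however, the two distances have the same a.s. limit under every prior, and

$$\sqrt n\,E\|\mu_n-\mu\|\le C\Big\{1+\sum_{k=1}^n\frac{E\|\mu_k-a_k\|}{\sqrt k}\Big\}$$

with $C$ universal. For such classes and $0\le u<1/2$, one of the two mean distances has order $n^{-u}$ if and only if the other has, and a converse holds for a.s. rates as well. Pitman-Yor priors attain the inequality up to a constant factor and show that $u=1/2$ must be excluded.

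*2020 Mathematics Subject Classification.* 60G09, 60F15, 60G57, 62F15, 62G30.

*Key words and phrases.* Empirical measure – Exchangeability – Glivenko-Cantelli class – Intersection-closed class – Predictive measure – VC entropy.

## 1. Introduction

In what follows, $X=(X_n:n\ge1)$ is an exchangeable sequence on a probability space $(\Omega,\mathcal A,P)$. Its state space $S$ is a Borel subset of a Polish space, with Borel $\sigma$-field $\mathcal B$, and $\mathcal G_n=\sigma(X_1,\dots,X_n)$. The empirical and predictive measures are

$$\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}\qquad\text{and}\qquad a_n(\cdot)=P(X_{n+1}\in\cdot\mid\mathcal G_n).$$

By de Finetti's theorem, $X$ is conditionally i.i.d. with law $\mu$ given a random probability measure $\mu$, whose distribution is the *prior*. We compare probability measures through

$$\|\alpha-\beta\|=\sup_{B\in\mathcal D}|\alpha(B)-\beta(B)|,$$

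where $\mathcal D\subset\mathcal B$ satisfies a measurability condition, countable determinacy, recalled in Section 3.

Berti, Pratelli and Rigo [5], continuing [2] and [3], studied when and how fast $\|\mu_n-a_n\|$ vanishes. Their two general criteria [5, Theorems 1 and 2] come from the inequality

$$\|\mu_n-a_n\|\le E\{\|\mu_n-\mu\|\mid\mathcal G_n\}\quad\text{a.s.}\tag{1}$$

Thus $\mu_n$ and $a_n$ merge if $\mathcal D$ is a Glivenko-Cantelli class for $\mu$, and on average they merge at least at the Glivenko-Cantelli rate. They may merge faster: under a Dirichlet prior, $\|\mu_n-a_n\|=O(1/n)$ for every $\mathcal D$.

This paper asks how much is lost in (1). *Can a prior make $\mu_n$ and $a_n$ merge over a class on which the uniform law of large numbers fails? If that law holds but is slow, can a prior make them merge quickly?* The only converse to (1) known to us is a remark in [5], based on [4]. It requires $\mu$ to be a.s. dominated by a fixed $\sigma$-finite measure, and it does not concern rates.

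With no condition on $\mathcal D$ or on the prior there is no converse. In Example 3, $\|\mu_n-a_n\|=1/(n+2)$ while $\|\mu_n-\mu\|=1$ for all $n$.

Suppose instead that $\mathcal D$ is *closed under finite intersections*. This covers total variation distance and the class of closed convex sets, which are the two examples given for Theorem 1 of [5]. Then, whatever the prior,

$$\lim_n\|\mu_n-a_n\|=\lim_n\|\mu_n-\mu\|\quad\text{a.s.},$$

and the limit has a geometric description (Theorem 1). So the Glivenko-Cantelli property is necessary for merging, as well as sufficient.

For the same classes, Theorem 4 reverses (1) quantitatively:

$$\sqrt n\,E\|\mu_n-\mu\|\le C\Big\{1+\sum_{k=1}^n\frac{E\|\mu_k-a_k\|}{\sqrt k}\Big\}.\tag{2}$$

This reveals a threshold at $n^{-1/2}$. At polynomial rates slower than $n^{-1/2}$, the two mean distances have the same order, so that no prior can speed up merging (Corollary 7). If the series in (2) converges, every countable subclass of $\mathcal D$ is a.s. a Donsker class for $\mu$ (Corollary 8). In total variation, the two sides of (2) have the same order under Pitman-Yor priors, below, at and above the threshold (Example 9).

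Our last result (Theorem 10) concerns a.s. rates, again for intersection-closed $\mathcal D$. For $0\le u<1/2$ it yields

$$\limsup_n n^u\|\mu_n-\mu\|\le\frac{C}{1-2u}\,\limsup_n n^u\|\mu_n-a_n\|\quad\text{a.s.}$$

Up to the constant, this is the reverse of [5, Theorem 2] for $r_n=n^u$. No integrability condition is needed.

## 2. Motivations

**2.1. Replacing $a_n$ by $\mu_n$.** When $a_n$ cannot be computed, $\mu_n$ is its natural substitute. The error of this and related substitutions is bounded from above in [3], [5], [8] and [10]. Bounds that pass through $\|\mu_n-\mu\|$ ignore the fact that $a_n$ adapts to the sample, so one may suspect that they are far too cautious for large classes. For intersection-closed classes with slow rates, Corollary 7 shows that (1) gives the correct order.

**2.2. Overfitting.** Choose a set $B\in\mathcal D$ and a sign $s$ after seeing $X_1,\dots,X_n$. The supremum of $E\{s(\mu_n(B)-\mu(B))\}$ over such choices is $E\|\mu_n-a_n\|$. If the choice may also depend on $\mu$, the supremum is $E\|\mu_n-\mu\|$. Our question is therefore whether a large uniform deviation can be *located from the data*. Uniform deviations can greatly exceed the generalization error of a given learning rule [15]. Here they are compared with the worst rule, and the proofs construct rules that overfit without knowing $\mu$ or the prior.

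**2.3. Links with the i.i.d. theory.** The Glivenko-Cantelli property is characterized through entropy in [20] and [17]. Talagrand [18] showed that it fails exactly when samples from some set of positive measure are shattered, and Step 1 in the proof of Theorem 1 is a variant of his argument. Such a set depends on $\mu$, and the difficulty here is that $\mu$ is not observed.

The hulls used below are the outputs of the closure algorithm of learning theory [14], [1]. The leave-one-out counting in Lemma 5 is in the spirit of Efron's identity for convex hulls [11] and of the one-inclusion graph [13]. Lemma 6 is a chaining bound of a familiar kind; compare [12]. The main new ingredients are Lemma 5, which controls the entropy by the distances $\|\mu_k-a_k\|$, and the selection rule in the proof of Theorem 1.

## 3. Assumptions

As in [5], $\mathcal D$ is *countably determined*: some countable $\mathcal D_0\subset\mathcal D$ gives the same value of $\|\alpha-\beta\|$ for all probability measures $\alpha,\beta$. The classes $\mathcal B$ and, for $S=\mathbb R^d$, $\{\text{closed convex sets}\}$ have this property.

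Except in Example 3 and Lemma 6, $\mathcal D$ is closed under finite intersections. Enlarging $\mathcal D_0$, which does not affect the norm, we assume that it is closed under finite intersections too and contains $S$. The *hull* of a finite set $T\subset S$ is

$$h(T)=\bigcap\{B\in\mathcal D_0:T\subset B\}.$$

It is a decreasing limit of members of $\mathcal D_0$, so

$$|\alpha(h(T))-\beta(h(T))|\le\|\alpha-\beta\|.\tag{3}$$

Since $\mathcal D_0$ is countable, the set

$$\Gamma_k=\big\{(x_1,\dots,x_k,y):y\in h(\{x_1,\dots,x_k\})\big\}$$

is measurable. If $H$ is the hull of a $\mathcal G_n$-measurable selection from $X_1,\dots,X_n$, a monotone class argument gives

$$a_n(H)=P(X_{n+1}\in H\mid\mathcal G_n)=E\{\mu(H)\mid\mathcal G_n\}\quad\text{a.s.}\tag{4}$$

We shall use three standard facts.

- **(a)** If $X$ is i.i.d. with law $\nu$, the supremum of $|\mu_n(B)-\nu(B)|$ over a countable class is a reverse submartingale. Its mean is nonincreasing and it converges a.s. to a constant [19, Lemma 2.4.5].
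- **(b)** If the $V_n$ are uniformly bounded and $\sigma(X)$-measurable, then a.s. all limit points of $E(V_n\mid\mathcal G_n)$ lie between $\liminf_nV_n$ and $\limsup_nV_n$. This follows from [6].
- **(c)** A sum of $n$ uniformly bounded martingale differences is $O(\sqrt{n\log n})$ a.s. So is a centered function of $n$ independent variables, if changing one variable changes it by a uniformly bounded amount. These follow from the Azuma and bounded differences inequalities [7] and the Borel-Cantelli lemma.

We write $[n]=\{1,\dots,n\}$ and $W_n=\sqrt n(\mu_n-\mu)$, and we fix a countable field $\mathcal U=\{U_1,U_2,\dots\}$ generating $\mathcal B$. The letter $C$ denotes a universal constant, which may vary from line to line. The notation $x_n\asymp y_n$ means $x_n=O(y_n)$ and $y_n=O(x_n)$.

## 4. Results

We treat in turn limits, rates in mean and almost sure rates.

### 4.1. The common limit

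Let $\nu$ be a probability measure on $\mathcal B$. Call $A\in\mathcal B$ *$\nu$-free* if $\nu^{k+1}(\Gamma_k\cap A^{k+1})=0$ for all $k\ge1$. In words, a point sampled from $A$ almost never lies in the hull of other points sampled from $A$. Put

$$\gamma(\nu)=\sup\{\nu(A):A\text{ is }\nu\text{-free}\}.$$

**Theorem 1.** *Let $X$ be exchangeable, and let $\mathcal D$ be countably determined and closed under finite intersections. Then*

$$\lim_n\|\mu_n-a_n\|=\lim_n\|\mu_n-\mu\|=\gamma(\mu)\quad\text{a.s.}$$

*In particular, $\|\mu_n-a_n\|\to0$ in probability if and only if $\|\mu_n-\mu\|\to0$ a.s.*

*Proof.* In Steps 1–3, $X$ is i.i.d. with law $\nu$, and $c$ is the constant a.s. limit of $\|\mu_n-\nu\|$.

**Step 1: there is a $\nu$-free set $A$ with $\nu(A)\ge c$.** Choose $\mathcal G_n$-measurable $B_n\in\mathcal D_0$ such that $|\mu_n(B_n)-\nu(B_n)|\to c$ a.s. Let $\mu_n'$ be the empirical measure of an independent copy of $X$. By (c), $\mu_n'(B_n)-\nu(B_n)\to0$ a.s. Again by (c), for each measurable $F\subset S^{k+1}$, both $(\mu_n^k\times\mu_n')(F)$ and $((\mu_n')^k\times\mu_n)(F)$ converge a.s. to $\nu^{k+1}(F)$.

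Let $\mathcal R_k$ be the countable field of finite unions of products of $k+1$ members of $\mathcal U$. Fix an outcome at which the above limits hold for all $F=R\setminus\Gamma_k$ with $R\in\mathcal R_k$ and $k\ge1$, and at which $\mu_n$ and $\mu_n'$ converge to $\nu$ on $\mathcal U$. Pass to a subsequence and, if necessary, interchange the two samples. We may then assume that $\mu_n(B_n)-\mu_n'(B_n)\to c$, and that $\mu_n(B_n\cap U)$ and $\mu_n'(B_n^c\cap U)$ converge for every $U\in\mathcal U$.

The limits are additive in $U$ and bounded by $\nu(U)$. Hence they equal $\int_Uf\,d\nu$ and $\int_Uf'\,d\nu$ for some measurable $f,f':S\to[0,1]$. With $A=\{f>0,\,f'>0\}$,

$$c=\int(f+f'-1)\,d\nu\le\nu(A).$$

Let $\tau=(f\nu)^k\times(f'\nu)$. Since $B_n\in\mathcal D_0$, the set $B_n^k\times B_n^c$ does not meet $\Gamma_k$. Thus, for $R\in\mathcal R_k$,

$$\tau(R)=\lim_n\,(\mu_n^k\times\mu_n')\big(R\cap(B_n^k\times B_n^c)\big)\le\nu^{k+1}(R\setminus\Gamma_k).$$

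As $\tau\le\nu^{k+1}$, we get $\tau(\Gamma_k)\le\nu^{k+1}(R\triangle\Gamma_k)$, which can be made arbitrarily small. So $\tau(\Gamma_k)=0$. The density of $\tau$ is positive on $A^{k+1}$, and therefore $A$ is $\nu$-free.

**Step 2: free sets produce overfitting.** Let $A$ be any $\nu$-free set and $H_m=h(\{X_1,\dots,X_m\}\cap A)$. Almost surely, for large $m$,

$$\mu_m(H_m\cap A)=\mu_m(A)\qquad\text{and}\qquad\nu(H_m\cap A)=0.$$

Suppose $\nu(A)<1$, and condition on the indices and values of the observations falling in $A$. Then $H_m$ is fixed, while the other observations are i.i.d. with law $\nu(\cdot\mid A^c)$. By (c), $(\mu_m-\nu)(H_m\setminus A)\to0$ a.s. This is trivially true if $\nu(A)=1$. Hence

$$(\mu_m-\nu)(H_m)\to\nu(A)\quad\text{a.s.}\tag{5}$$

By (3), $\nu(A)\le c$. Together with Step 1, this shows that $c=\gamma(\nu)$ and that the supremum defining $\gamma(\nu)$ is attained.

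**Step 3: a rule which does not depend on $\nu$.** Fix $\epsilon\in(0,1/2)$. Take $\delta>0$ so small that, for every $m$, the set $[m]$ has at most $e^{\epsilon^3m}$ subsets of size at most $\delta m$. For $n\ge2$ let $m=\lfloor(1-\epsilon)n\rfloor$. Let $\mathcal H_n$ be the collection of the hulls $h(\{X_i:i\in I\})$, where $I\subset[m]$ and

$$\big|I\,\triangle\,\{i\le m:X_i\in U_j\}\big|\le\delta m\quad\text{for some }j\le n.$$

This collection is determined by $X_1,\dots,X_m$ and has at most $ne^{\epsilon^3n}$ members. Let $\tilde\mu_n$ be the empirical measure of $X_{m+1},\dots,X_n$. Define $\hat H_n$ to be a maximizer of $\mu_m-\tilde\mu_n$ over $\mathcal H_n$, with ties broken by a fixed ordering of the index sets.

Since $n-m\ge\epsilon n$, Hoeffding's inequality gives

$$P\Big(\max_{H\in\mathcal H_n}|\tilde\mu_n(H)-\nu(H)|>\epsilon\Big)\le2ne^{\epsilon^3n}e^{-2\epsilon^3n},$$

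which is summable. Take a $\nu$-free $A$ with $\nu(A)=\gamma(\nu)$. Some $U_j$ satisfies $\nu(A\triangle U_j)<\delta$, so the set $H_m$ of Step 2 belongs to $\mathcal H_n$ for large $n$, a.s. Consequently, a.s. for large $n$,

$$(\mu_m-\nu)(\hat H_n)\ge(\mu_m-\tilde\mu_n)(\hat H_n)-\epsilon\ge(\mu_m-\tilde\mu_n)(H_m)-\epsilon\ge(\mu_m-\nu)(H_m)-2\epsilon.$$

Moreover, $\mu_n$ and $\mu_m$ differ on any set by at most $(n-m)/n$, which tends to $\epsilon$. By (5),

$$\liminf_n\,(\mu_n-\nu)(\hat H_n)\ge\gamma(\nu)-3\epsilon\quad\text{a.s.}$$

**Step 4: the exchangeable case.** Let $V_n=(\mu_n-\mu)(\hat H_n)$. Conditioning on $\mu$, we obtain $\|\mu_n-\mu\|\to\gamma(\mu)$ and $\liminf_nV_n\ge\gamma(\mu)-3\epsilon$ a.s. By (3), (4) and (1),

$$E(V_n\mid\mathcal G_n)=(\mu_n-a_n)(\hat H_n)\le\|\mu_n-a_n\|\le E\{\|\mu_n-\mu\|\mid\mathcal G_n\}\quad\text{a.s.}$$

Apply (b) to both ends and let $\epsilon\to0$ along a sequence. $\square$

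The first example below evaluates the limit. The second shows that closure under intersections cannot simply be dropped.

**Example 2.** If $\mathcal D=\mathcal B$, take $\mathcal D_0=\mathcal U$. Then $h(T)=T$, and a set is $\nu$-free exactly when it contains no atom of $\nu$. So $\|\mu_n-a_n\|$ converges a.s. to the mass of the diffuse part of $\mu$.

If $S=\mathbb R^d$ and $\mathcal D=\{\text{closed convex sets}\}$, include in $\mathcal D_0$ the closed half spaces with rational coefficients. Then $h(T)$ is the convex hull of $T$. Under any prior, the limit of $\|\mu_n-a_n\|$ is the largest $\mu$-mass of a set whose samples are a.s. distinct and in convex position. In particular, the sufficient condition $\mu\ll\lambda$ of [5, Example 5] is replaced by the necessary and sufficient condition that $\mu$ a.s. charges no such set.

**Example 3.** Let $S=\{0,1\}^{\mathbb N}$, $B_j=\{x:x_j=1\}$ and $\mathcal D=\{B_1,B_2,\dots\}$. Let $\mu$ be the product of the Bernoulli laws with parameters $\theta_1,\theta_2,\dots$, where the $\theta_j$ are i.i.d. uniform on $[0,1]$. Different coordinates of the data are independent, so Laplace's rule applies to each:

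$$a_n(B_j)=\frac{1+n\mu_n(B_j)}{n+2}.$$

For fixed $n$ and $\epsilon>0$, the events $\{\theta_j<\epsilon,\ \mu_n(B_j)=1\}$ are independent and have the same positive probability. Hence, a.s. for all $n$,

$$\|\mu_n-a_n\|=\frac1{n+2}\qquad\text{and}\qquad\|\mu_n-\mu\|=1.$$

Badly estimated coordinates exist, but the data cannot single them out. This is an instance of the insensitivity of Bayesian inference to selection discussed in [9].

### 4.2. A reverse inequality

Write $g_n=E\|\mu_n-a_n\|$ and $e_n=E\|\mu_n-\mu\|$. By (1), $g_n\le e_n$.

**Theorem 4.** *Let $X$ be exchangeable, and let $\mathcal D$ be countably determined and closed under finite intersections. There is a universal constant $C$ such that*

$$\sqrt n\,e_n\le C\Big\{1+\sum_{k=1}^n\frac{g_k}{\sqrt k}\Big\}\quad\text{for all }n\ge1.$$

The proof passes through the random entropy of Vapnik and Chervonenkis [20]. Define

$$\mathcal F_n=\big\{\{i\le n:X_i\in B\}:B\in\mathcal D_0\big\},\qquad Z_n=|\mathcal F_n|,\qquad L_n=\log_2Z_n.$$

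The first lemma bounds the growth of $L_n$ along each sample path. What matters in it is that $5/4<\sqrt2$.

**Lemma 5.** *Under the assumptions of Theorem 4,*

$$L_{2n}\le\frac54L_n+50\Big\{1+\sum_{k=n}^{2n-1}\|\mu_k-a_k\|\Big\}+R_n\quad\text{a.s.},$$

*where $E(R_n)=0$ and $R_n=O(\sqrt{n\log n})$ a.s.*

*Proof.* The family $\mathcal F_m$ is closed under intersections. Say that $i$ is *removable* from $I\in\mathcal F_m$ if $i\in I$ and $I\setminus\{i\}\in\mathcal F_m$. For $i\le m$, let

- $p_{m,i}$ be the proportion of sets in $\mathcal F_m$ from which $i$ is removable;
- $q_{m,i}$ be the proportion of sets in $\mathcal F_m$ which do not contain $i$.

Then $p_{m,i}\le q_{m,i}$ and $p_{m,i}+q_{m,i}\le1$, so $p_{m,i}\le1/2$. A bar will denote the average over $i\le m$. Let $m\ge2$.

**Entropy increments.** Restriction from $\mathcal F_m$ to $\mathcal F_{m-1}$ is onto. It identifies only the pairs $I$, $I\setminus\{m\}$ with $m$ removable from $I$. Hence $Z_{m-1}=(1-p_{m,m})Z_m$, and

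$$L_m-L_{m-1}=-\log_2(1-p_{m,m})\le2p_{m,m}.\tag{6}$$

**The hull of a random trace.** For $I\in\mathcal F_{m-1}$ put $H_I=h(\{X_i:i\in I\})$. If $i<m$, then $X_i\in H_I$ if and only if $i\in I$. Also, $X_m\notin H_I$ if and only if $I\in\mathcal F_m$. Indeed, if some $B\in\mathcal D_0$ contains $\{X_i:i\in I\}$ but not $X_m$, intersect it with a set whose trace on $[m-1]$ is $I$. The other implication is immediate.

Let $Y_m$ be the proportion of $I\in\mathcal F_{m-1}$ such that $X_m\notin H_I$. We have just shown that

$$Y_m=\frac{q_{m,m}Z_m}{Z_{m-1}}=\frac{q_{m,m}}{1-p_{m,m}}\ge q_{m,m}+p_{m,m}\,q_{m,m}.\tag{7}$$

The average of $\mu_{m-1}(H_I^c)$ over $I\in\mathcal F_{m-1}$ is $\bar q_{m-1}$. So (3) and (4) give

$$E(Y_m\mid\mathcal G_{m-1})=\frac1{Z_{m-1}}\sum_{I\in\mathcal F_{m-1}}a_{m-1}(H_I^c)\le\bar q_{m-1}+\|\mu_{m-1}-a_{m-1}\|.\tag{8}$$

**From $pq$ to $p$.** With the sample fixed, draw $I_1,\dots,I_r$ independently and uniformly from $\mathcal F_m$, and let $I^*$ be their intersection. Any collection of indices removable from $I^*$ can be removed simultaneously, because $\mathcal F_m$ is closed under intersections. So at most $L_m$ indices are removable from $I^*$.

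On the other hand, $i$ is removable from $I^*$ if it belongs to all the $I_l$ and is removable from exactly one of them. Writing $p=p_{m,i}$ and $q=q_{m,i}$, this event has probability

$$rp(1-p-q)^{r-1}\ge rp\{1-(r-1)(p+q)\}\ge rp(1-2rq).$$

Summing over $i$ and taking $r=10$,

$$\frac1m\sum_{i=1}^m(p_{m,i}-20\,p_{m,i}\,q_{m,i})\le\frac{L_m}{10m}.\tag{9}$$

**Summation.** Let $\xi_{m,i}=p_{m,i}-20(q_{m,i}+p_{m,i}q_{m,i})$. By (7), $p_{m,m}\le\xi_{m,m}+20Y_m$. By (9), $\bar\xi_m\le L_m/(10m)-20\bar q_m$. In view of (8),

$$p_{m,m}\le\frac{L_m}{10m}+20\big\{\bar q_{m-1}-\bar q_m+\|\mu_{m-1}-a_{m-1}\|\big\}+\eta_m,$$

where

$$\eta_m=(\xi_{m,m}-\bar\xi_m)+20\{Y_m-E(Y_m\mid\mathcal G_{m-1})\}.$$

Sum over $n<m\le2n$ and use (6). Since $L_m\le L_{2n}$, $\sum_{n<m\le2n}1/m\le1$ and $0\le\bar q_m\le1$,

$$L_{2n}-L_n\le\frac15L_{2n}+40\Big\{1+\sum_{k=n}^{2n-1}\|\mu_k-a_k\|\Big\}+2\sum_{m=n+1}^{2n}\eta_m.$$

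This is the stated inequality, with $R_n=\frac52\sum_{m=n+1}^{2n}\eta_m$.

It remains to bound $R_n$. The terms $Y_m-E(Y_m\mid\mathcal G_{m-1})$ are bounded martingale differences. Let $\mathcal S_m$ be the $\sigma$-field generated by the functions of $X$ which are symmetric in the first $m$ coordinates. Then $\mathcal S_m\subset\mathcal S_{m-1}$ and $\xi_{m,m}$ is $\mathcal S_{m-1}$-measurable. By exchangeability, $E(\xi_{m,m}\mid\mathcal S_m)=\bar\xi_m$. Thus the terms $\xi_{m,m}-\bar\xi_m$, read with $m$ decreasing, are bounded martingale differences as well. Hence $E(R_n)=0$, and (c) applies to both sums. $\square$

The second lemma does not use intersections.

**Lemma 6.** *Let $X$ be i.i.d. with law $\nu$. Let $\mathcal C\subset\mathcal B$ be countable and nonempty, and define $\mathcal F_n,Z_n,L_n$ with $\mathcal C$ in place of $\mathcal D_0$. If $2^J\le n<2^{J+1}$, then*

$$\sqrt n\,E\sup_{B\in\mathcal C}|\mu_n(B)-\nu(B)|\le C\sum_{j=0}^J\sqrt{\lambda_j\min(s,2^{-j}\lambda_j)},$$

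*where $\lambda_j=1+E(L_{2^j})$ and $s=E\sup_{B\in\mathcal C}\mu_{2^J}(B)$.*

*Proof.* By (a), we may assume $n=2^J$. For $k\le n/2$, let $d_k$ be the maximum of $|I\triangle I'|$ over the pairs $I,I'\in\mathcal F_n$ which agree on $[k]$. Let $M_k$ be the same maximum with $\mathcal F_{2k}$ in place of $\mathcal F_n$.

Permute $X_{k+1},\dots,X_n$ uniformly at random. This changes neither $d_k$ nor the law of the sample. On average, a fraction $k/(n-k)$ of the disagreements of a pair attaining $d_k$ lands in $[2k]$. Hence $E(d_k)\le(n/k)E(M_k)$.

Next permute $X_1,\dots,X_{2k}$ uniformly at random, which leaves $Z_{2k}$ unchanged. A given set of $t$ indices lands outside $[k]$ with probability at most $2^{-t}$. Since

$$2^{M_k}\le\sum_{I,I'\in\mathcal F_{2k}}2^{|I\triangle I'|}\,1_{\{(I\triangle I')\cap[k]=\emptyset\}},$$

the average of $2^{M_k}$ over the permutations is at most $Z_{2k}^2$. By Jensen's inequality, $E(M_k)\le2E(L_{2k})$. Trivially $E(d_k)\le2ns$, and so

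$$E(d_{2^j})\le4n\min\big(s,2^{-(j+1)}\lambda_{j+1}\big)\quad\text{for }j<J.\tag{10}$$

By symmetrization [19, Lemma 2.3.1], with independent random signs $\varepsilon_i$,

$$n\,E\sup_{B\in\mathcal C}|\mu_n(B)-\nu(B)|\le2E\max_{I\in\mathcal F_n}\Big|\sum_{i\in I}\varepsilon_i\Big|.$$

Fix the sample. For each $j\le J$ and each member of $\mathcal F_{2^j}$, choose one extension of it to a member of $\mathcal F_n$. For $I\in\mathcal F_n$, let $I_j$ be the extension chosen for $I\cap[2^j]$. Then $I_J=I$ and $|I_j\triangle I_{j+1}|\le d_{2^j}$. As $I$ varies, $I_0$ takes at most $Z_1$ values and the pair $(I_j,I_{j+1})$ takes at most $Z_{2^{j+1}}$ values.

The expected maximum modulus of $Z$ signed sums, each involving at most $d$ of the $\varepsilon_i$, is at most $\sqrt{2d\log(2Z)}$; see [7, Section 2.5]. Apply this to $I_0$ and to each step from $I_j$ to $I_{j+1}$. Then average over the sample and use the Cauchy-Schwarz inequality:

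$$E\max_{I\in\mathcal F_n}\Big|\sum_{i\in I}\varepsilon_i\Big|\le\sqrt{2ns\lambda_0}+\sum_{j=0}^{J-1}\sqrt{2E(d_{2^j})\,\lambda_{j+1}}.$$

Since $s\le1\le\lambda_0$, the lemma follows from (10). $\square$

*Proof of Theorem 4.* Let $2^J\le n<2^{J+1}$. Lemma 6, applied to $\mathcal D_0$ conditionally on $\mu$, gives

$$E(\|W_n\|\mid\mu)\le C\sum_{j=0}^J2^{-j/2}\{1+E(L_{2^j}\mid\mu)\}\quad\text{a.s.}\tag{11}$$

Put $T_J=\sum_{j=0}^J2^{-j/2}E(L_{2^j})$. Since $L_1\le1$, Lemma 5 yields

$$T_J\le1+\frac5{4\sqrt2}\,T_J+50\sum_{j=0}^{J-1}2^{-(j+1)/2}\Big\{1+\sum_{2^j\le k<2^{j+1}}g_k\Big\}.$$

As $5/(4\sqrt2)<0.9$,

$$T_J\le C\Big\{1+\sum_{k=1}^n\frac{g_k}{\sqrt k}\Big\}.\tag{12}$$

Now take expectations in (11). $\square$

We draw one consequence on each side of the threshold $n^{-1/2}$.

**Corollary 7.** *Under the assumptions of Theorem 4, let $(\rho_n)$ be a positive sequence, regularly varying with index $-u$, where $0\le u<1/2$. Then*

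$$g_n=O(\rho_n)\iff e_n=O(\rho_n),\qquad\text{and}\qquad g_n\asymp\rho_n\iff e_n\asymp\rho_n.$$

*Proof.* We have $\sqrt n\rho_n\to\infty$ and, by Karamata's theorem, $\sum_{k\le n}\rho_k/\sqrt k\sim\sqrt n\rho_n/(1/2-u)$. Together with Theorem 4 and $g_n\le e_n$, this proves everything except that $e_n\asymp\rho_n$ implies $\rho_n=O(g_n)$.

So let $e_n\asymp\rho_n$. The sequence $n\|\mu_n-a_n\|$ is a submartingale [3, proof of Theorem 2], and hence $ng_n$ is nondecreasing. Fix $t\in(0,1)$. Use $g_k\le e_k$ for $k\le tn$, and $g_k\le ng_n/k$ for $tn<k\le n$. For large $n$, Theorem 4 then gives

$$\sqrt n\,e_n\le C\big\{1+Kt^{1/2-u}\sqrt n\,\rho_n+t^{-3/2}\sqrt n\,g_n\big\},$$

where $K$ does not depend on $t$. If $t$ is small enough, the first two terms contribute at most half of the left-hand side for large $n$. $\square$

**Corollary 8.** *Under the assumptions of Theorem 4, suppose $\sum_ng_n/\sqrt n<\infty$. Then $(\|W_n\|)$ is uniformly integrable. Moreover, each countable subclass of $\mathcal D$ is a $\nu$-Donsker class for almost every value $\nu$ of $\mu$.*

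*Proof.* We may include the given subclass in $\mathcal D_0$. By (12), the random variable

$$G=\sum_{j\ge0}2^{-j/2}\{1+E(L_{2^j}\mid\mu)\}$$

is integrable, and $E(\|W_n\|\mid\mu)\le CG$ by (11). The Efron-Stein inequality [7] gives $\mathrm{var}(\|W_n\|\mid\mu)\le1$. Uniform integrability follows.

Now let $X$ be i.i.d. with a law $\nu$ for which $\sum_j2^{-j/2}\lambda_j<\infty$, the $\lambda_j$ being computed for $\mathcal D_0$. This holds for almost every value of $\mu$, and it implies $E\|\mu_n-\nu\|\to0$. For $B,B'\in\mathcal D_0$ we have $B\setminus B'=B\setminus(B\cap B')$, so

$$|(\mu_n-\nu)(B\setminus B')|\le2\|\mu_n-\nu\|.$$

Two sets with the same trace on the sample therefore satisfy $\nu(B\triangle B')\le4\|\mu_n-\nu\|$. Thus $\mathcal D_0$ is totally bounded for the pseudometric $\nu(B\triangle B')$.

Apply Lemma 6 to $\mathcal C_\delta=\{B\setminus B':B,B'\in\mathcal D_0,\ \nu(B\triangle B')\le\delta\}$. This class has at most $Z_n^2$ traces, and its value of $s$ is at most $\delta+o(1)$. By dominated convergence,

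$$\limsup_nE\sup_{B\in\mathcal C_\delta}|W_n(B)|\le C\sum_{j\ge0}\sqrt{\lambda_j\min(\delta,2^{-j}\lambda_j)}\longrightarrow0\quad\text{as }\delta\to0.$$

Since $W_n(B)-W_n(B')=W_n(B\setminus B')-W_n(B'\setminus B)$, the process $W_n$ is asymptotically equicontinuous. With total boundedness, this is the Donsker property [19, Section 2.1.2]. $\square$

Three further points are worth recording.

- Uniform integrability of $(\|W_n\|)$ is a hypothesis in the results of [5] on the rate $\sqrt n$, namely the first part of Theorem 6 and Corollary 8 of that paper. For exchangeable data and intersection-closed classes, it is automatic as soon as $g_n=O(n^{-u})$ for some $u>1/2$.
- Rates faster than $n^{-1/2}$ still constrain the entropy. With a general $r\ge3$ in (9), the constants $5/4$ and $50$ of Lemma 5 become $r/(r-2)$ and $4r^2/(r-2)$. Taking $r$ large shows that, for each $0\le u<1$, $g_n=O(n^{-u})$ implies $E(L_n)=O(n^{1-u})$.
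- Taking complements does not change $\|\cdot\|$. Hence the conclusions about distances also hold for classes closed under finite unions.

The next example shows that Theorem 4 is sharp in order and that the threshold is correctly placed.

**Example 9.** Let $\mathcal D=\mathcal B$, and let $\mu$ be a Pitman-Yor process with diffuse base measure and parameters $0\le\sigma<1$, $\theta>0$. We use two facts from [16, Chapter 3]: $V=\mu\{X_1\}$ has the beta distribution with parameters $(1-\sigma,\theta+\sigma)$, and at each observed point $x$,

$$a_n\{x\}=\frac{n\mu_n\{x\}-\sigma}{n+\theta}\le\mu_n\{x\}.$$

Hence $\|\mu_n-a_n\|$ is the predictive probability of a new value, and

$$g_n=E\{(1-V)^n\}\asymp n^{\sigma-1}.$$

If $N$ is binomial with parameters $n$ and $p\in[1/n,1/2]$, a comparison of its second and fourth central moments gives $E|N-np|\ge\sqrt{np}/C$. Summing over the atoms of $\mu$,

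$$C\sqrt n\,e_n\ge E\big\{V^{-1/2}\,1_{\{1/n\le V\le1/2\}}\big\}\asymp\begin{cases}1&\text{if }\sigma<1/2,\\ \log n&\text{if }\sigma=1/2,\\ n^{\sigma-1/2}&\text{if }\sigma>1/2.\end{cases}$$

In all three cases this is the order of $1+\sum_{k\le n}g_k/\sqrt k$. Thus the two sides of (2) have the same order.

For $\sigma<1/2$, the prior does improve on the rate $e_n\asymp n^{-1/2}$. For $\sigma=1/2$, we have $g_n\asymp n^{-1/2}$ and $e_n\asymp n^{-1/2}\log n$. So Corollary 7 fails for $u=1/2$, and the hypothesis of Corollary 8 cannot be weakened to $g_n=O(n^{-1/2})$.

### 4.3. Almost sure rates

Under a prior that mixes components with different rates, the mean $e_n$ may reflect only the slowest of them. Since Lemma 5 holds path by path, the two distances can also be compared at the realized value of $\mu$.

**Theorem 10.** *Let $X$ be exchangeable, and let $\mathcal D$ be countably determined and closed under finite intersections. Fix $0\le u<1/2$ and define*

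$$\Lambda=\limsup_nn^u\|\mu_n-\mu\|,\qquad\Lambda^*=\limsup_nn^{u-1}\sum_{k=1}^n\|\mu_k-a_k\|.$$

*Then, with $C$ universal and infinite values allowed,*

$$(1-u)\,\Lambda^*\le\Lambda\le\frac C{1-2u}\,\Lambda^*\quad\text{a.s.}$$

*In particular, $\Lambda\le\frac{2C}{1-2u}\limsup_nn^u\|\mu_n-a_n\|$ a.s.*

*Proof.* We begin with the upper bound, for which it suffices to work on $\{\Lambda^*<\infty\}$. Put $x_j=2^{-j(1-u)}L_{2^j}$. Since $u<1/2$, we have $R_n=o(n^{1-u})$ a.s. and $\frac54\,2^{u-1}<0.9$. So Lemma 5 gives

$$x_{j+1}\le0.9\,x_j+50\Lambda^*+o(1),$$

whence $\limsup_jx_j\le500\Lambda^*$ a.s.

Changing one observation changes $L_n$ by at most $1$, and $\|\mu_n-\mu\|$ by at most $1/n$. By (c), applied conditionally on $\mu$, a.s.

$$L_n-E(L_n\mid\mu)=o(n^{1-u})\qquad\text{and}\qquad\|\mu_n-\mu\|-E(\|\mu_n-\mu\|\mid\mu)=o(n^{-u}).$$

Let $\kappa=1/2-u$ and $2^J\le n<2^{J+1}$. From (11),

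$$n^u\|\mu_n-\mu\|\le Cn^{-\kappa}\sum_{j=0}^J2^{j\kappa}(500\Lambda^*+\zeta_j)+o(1)\quad\text{a.s.},$$

where $\zeta_j\to0$. Since

$$n^{-\kappa}\sum_{j=0}^J2^{j\kappa}\le\frac1{1-2^{-\kappa}}\le\frac2\kappa,$$

the upper bound follows. It implies the last assertion, because $(1-u)\Lambda^*\le\limsup_nn^u\|\mu_n-a_n\|$.

For the lower bound, choose $\mathcal G_k$-measurable sets $B_k\in\mathcal D_0$ and signs $s_k$ such that

$$s_k(\mu_k-a_k)(B_k)\ge\|\mu_k-a_k\|-2^{-k}.$$

Then $\|\mu_k-a_k\|\le\|\mu_k-\mu\|+2^{-k}+s_k(\mu-a_k)(B_k)$, and

$$s_k(\mu-a_k)(B_k)=s_k\{1_{B_k}(X_{k+1})-a_k(B_k)\}-s_k\{1_{B_k}(X_{k+1})-\mu(B_k)\}.$$

The two terms on the right are bounded martingale differences, for the filtrations $(\mathcal G_k)$ and $(\mathcal G_k\vee\sigma(\mu))$ respectively. By (c),

$$\sum_{k=1}^n\|\mu_k-a_k\|\le\sum_{k=1}^n\|\mu_k-\mu\|+O(\sqrt{n\log n})\quad\text{a.s.}$$

Multiplying by $n^{u-1}$ gives $\Lambda^*\le\Lambda/(1-u)$. $\square$

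Two questions are left open. Our proofs use exchangeability, whereas (1) also holds for the conditionally identically distributed sequences considered in [5]; we do not know whether Theorem 1 extends to them. Nor do we know whether, for an arbitrary class, merging over its pairwise intersections already forces the Glivenko-Cantelli property.
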